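# Optimal inference in high-dimensional linear regression models with unrestricted row covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct asymptotically normal estimators for the coefficients of a sparse linear model with more regressors than observations. The regressor matrix is elliptical and its row covariance is unrestricted, which admits unit roots, long memory and infinite variances. The column covariance is unknown and need not have a sparse inverse. Boot and Nibbering (2017) state a result of this kind for well-conditioned row covariances. We show that their estimator can fail for correlated regressors, and replace it by one that is valid for every row covariance. We then regularize the replacement. Its standard errors are governed by the trace of the row covariance after the largest eigenvalues, about $s_0\log p$ in number, are removed. A lower bound shows this rate to be minimax for all regularly decaying spectra. For random walks it equals $\sqrt{s_0\log p}/n$. When $p$ is large relative to $n$, the row covariance can be entirely unknown, and a closed-form standard error is valid for any exogenous error process.

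**Keywords:** high-dimensional regression, confidence intervals, pseudoinverse, persistent regressors, minimax rate

## 1 Introduction

Large macroeconomic and financial data sets contain series that are persistent or heavy-tailed. The information in such data is spread unevenly, with a few low frequencies or extreme dates carrying most of the variation. The sample size then says little about how accurately a regression coefficient can be estimated.

For independent observations, Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) obtain confidence intervals of length $n^{-1/2}$ by correcting the bias of the lasso. They require $s_0=o(\sqrt n/\log p)$ nonzero coefficients, and Cai and Guo (2017) give corresponding lower bounds. Voltarelli and Oliveira (2026) and Lim et al. (2026) weaken the tail conditions.

Less is known under dependence. Adamek et al. (2023) treat weakly dependent series with sparse nodewise regressions. Gao et al. (2024) treat local unit roots through a less persistent instrument. In the proportional regime, Li and Sur (2023) study right-rotationally invariant designs, and Lahiry and Tieplova (2026) study independent Gaussian columns with known temporal covariances of bounded norm. We know of no result that determines the best attainable precision when the row covariance is ill-conditioned.

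Our starting point is Boot and Nibbering (2017), henceforth BN. Their regressors are elliptical, with row covariance $\Sigma_1$ and column covariance $\Sigma_2$, both well-conditioned. Their main theorem asserts that a scaled Moore-Penrose pseudoinverse with a lasso correction is asymptotically unbiased and normal at rate $n^{-1/2}$. We show by example that this can fail when $\Sigma_2$ is not diagonal. We then prove three results.

Theorem 1 obtains the conclusion of BN from a modified inverse that has no tuning parameter. It holds for every $p>n$ and every row covariance. For the $n^{-1/2}$ rate, only the average eigenvalue of $\Sigma_1^{-1}$ has to be bounded.

Theorem 2, the main result, reduces the standard errors to the order $\sigma/\sqrt{T(k)}$. Here $T(k)$ is the sum of all but the $k$ largest eigenvalues of the row covariance, and $k$ is a large multiple of $s_0\log p$. The sparsity condition remains that of BN. The theorem applies for every $p>n$ if the row covariance is known up to a well-conditioned factor. If $p$ is large relative to $ns_0\log p$, nothing needs to be known about it. When $p/n$ is large, the errors need no distributional, dependence or moment condition.

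Theorem 3 shows that no procedure improves on this rate for regular spectra, even if both covariance matrices are known.

The estimators combine familiar ingredients, which we credit as they appear. The main new step is the analysis of the bias. The usual Hölder bound would force us to remove $(s_0\log p)^2$ eigenvalues. We avoid this loss by reflecting the design, so that the lasso is compared with a copy that is independent of the direction used for the correction. Javanmard and Montanari (2018) and Bellec and Zhang (2022) make related comparisons along a direction fixed by the population covariance. Our direction is chosen from the data and need not estimate any population quantity.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives examples. Section 5 concludes.

**Notation** The columns of $X$ are $x_j$, and $X_{-j}$ omits column $j$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. Further, $\|w\|_Q^2=w'Qw$ and $X^+=X'(XX')^{-1}$. Unless stated otherwise, the positive constants $c,C$ depend only on the constants $\kappa$ and $C_0$ below. The symbol $\asymp$ denotes two-sided bounds up to such constants, in the semidefinite order for matrices. Finally, $\mathcal K(\xi)$ is the Kolmogorov distance between the law of $\xi$ and $N(0,1)$.

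## 2 Regression with dependent rows

The model is
$$y=X\beta+\varepsilon, \tag{1}$$
where $X$ is $n\times p$, $p>n$, and $\beta$ has at most $s_0\ge1$ nonzero entries. Throughout,
$$d=s_0\log p .$$

### 2.1 Correcting the bias

Let $M$ be a $p\times n$ matrix with rows $m_j'$ such that $m_j'x_j=1$. The corrected estimator
$$\hat\beta^c=\hat\beta^{\rm init}+M(y-X\hat\beta^{\rm init}) \tag{2}$$
satisfies
$$\sqrt n(\hat\beta^c-\beta)=Z+\Delta,\qquad Z=\sqrt nM\varepsilon,\qquad \Delta=\sqrt n(MX-I)(\beta-\hat\beta^{\rm init}). \tag{3}$$
BN take the matrix $M^{\rm MPI}$ with $m_j=(XX')^{-1}x_j/\{x_j'(XX')^{-1}x_j\}$.

### 2.2 Constructing the approximate inverse

#### 2.2.1 The balanced pseudoinverse

Define $\bar M$ through
$$\bar m_j=\arg\min_{m:\ x_j'm=1}\left\{\frac{\|X'm\|^2}{p}+\frac{\|X_{-j}'m\|_\infty^2}{\log p}\right\}. \tag{4}$$
The criterion is strictly convex. Its first term alone gives $M^{\rm MPI}$. The second is the balancing term of Javanmard and Montanari (2014), in the penalized form of Athey et al. (2018). Since (4) depends on $m$ only through $X'm$, the product $\bar MX$ depends only on the row space of $X$.

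#### 2.2.2 Regularizing the balanced pseudoinverse

Let $V$ be a positive definite $n\times n$ working matrix. It is either a guess of the row covariance or $V=XX'$, and its scale is irrelevant. For $0<k\le n/2$, put
$$Q=(I+V/\mu)^{-1},\qquad B=I-Q,\qquad\text{where $\mu>0$ solves }\operatorname{tr}B=k. \tag{5}$$
The regularized inverse $M$ has rows given by
$$m_j=\frac{B\bar m_j}{x_j'B\bar m_j}. \tag{6}$$
Thus all $n$ directions in the sample are used for balancing, and the informative directions are given more weight afterwards.

### 2.3 The initial estimator and the iterated correction

For the regularized inverse we take $Q$ from (5). For $\bar M$ itself we take $Q=(XX'/p)^{-1}$. In both cases, let
$$\hat\beta(\lambda)\in\arg\min_b\ \tfrac12\|y-Xb\|_Q^2+\lambda\|b\|_1 . \tag{7}$$
Such weights are used by Jia and Rohe (2015), Chernozhukov et al. (2017) and Guo et al. (2022). In the spirit of Sun and Zhang (2012), let $\hat\lambda$ be the largest integer power of two with
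$$\lambda\le C_0\sqrt{(\log p)/p}\ \|X'Q\{y-X\hat\beta(\lambda)\}\|. \tag{8}$$
Here $C_0$ is any fixed number above a threshold that depends only on $\kappa$. Set $\hat\beta^{\rm init}=\hat\beta(\hat\lambda)$ and $\hat r=y-X\hat\beta^{\rm init}$.

With the regularized inverse we repeat the correction. Let $\hat\gamma_j(b)$ solve (7) with response $y-x_jb$, regressors $X_{-j}$ and penalty $\hat\lambda$. Imposing a candidate value in this way is familiar from testing, as in Zhu and Bradic (2018). The estimator $\tilde\beta_j$ is the limit of the iteration
$$b\ \mapsto\ \Phi_j(b)=m_j'\{y-X_{-j}\hat\gamma_j(b)\}, \tag{9}$$
started at $\hat\beta_j^{\rm init}$. The proof shows that it converges geometrically with high probability. If any step above is undefined, the output may be set arbitrarily.

### 2.4 Standard errors

For independent Gaussian errors we use $\hat\sigma\|m_j\|$, with $\hat\sigma^2=\|\hat r\|_Q^2/\operatorname{tr}Q$. For general errors we use
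$$\widehat{\rm se}_j=\frac{\|X'\bar m_j\|\ \|X^+B\hat r\|}{\sqrt n\ |x_j'B\bar m_j|}. \tag{10}$$
This expression involves no kernel, lag length or ordering of the observations.

## 3 Theoretical results

All proofs are in Appendix B.

### 3.1 Assumptions

**A1.** $d=o(\sqrt n)$.

**A2.** *$X=AG$ with $G=\sqrt p\,U'\Sigma_2^{1/2}$, where $U$ is uniformly distributed over the $p\times n$ matrices with orthonormal columns. The $n\times n$ matrix $A$ is invertible, $\varepsilon\ne0$, and $(A,\varepsilon)$ is independent of $U$.*

**A3.** *The eigenvalues of $\Sigma_2$ lie in $[1/\kappa,\kappa]$.*

We call $\Psi=AA'$ the row covariance. With eigenvalues $\psi_1\ge\dots\ge\psi_n$, its trimmed trace is
$$T(k)=\sum_{i>k}\psi_i,\qquad k\ge0 .$$

Assumption A1 is that of BN. Their design is $X=\Sigma_1^{1/2}W\Sigma_2^{1/2}$, where the law of $W$ is invariant under right rotations. Its polar decomposition gives A2 with $A=\Sigma_1^{1/2}(WW'/p)^{1/2}$. BN also bound the eigenvalues of $\Sigma_1$ and of $WW'/p$ from above and below. We drop both requirements.

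Our results hold conditionally on $A$, so conditions on $\Psi$ need only hold with probability tending to one. For Gaussian $W$ and $p/n$ bounded away from one, $\Psi\asymp\Sigma_1$ with such probability.

### 3.2 Asymptotic normality using the balanced pseudoinverse

We first show why $M^{\rm MPI}$ must be replaced.

**Proposition 1.** *Let $p=n^2$, $\beta=e_2$ and $\varepsilon\sim N(0,\sigma^2I)$. Let the rows of $X$ be independent $N(0,\Sigma_2)$ vectors, independent of $\varepsilon$, where $\Sigma_2=I+(e_1e_2'+e_2e_1')/2$. Then $(M^{\rm MPI}X)_{12}\to1/2$ in probability. If $\hat\beta^{\rm init}$ minimizes*
$$n^{-1}\|y-Xb\|^2+8\sigma\sqrt{(\log p)/n}\,\|b\|_1,$$
*then $\Delta_1=(2+o_p(1))\sigma\sqrt{\log p}$, while $\operatorname{Var}(Z_1\mid X)\to\sigma^2$ in probability.*

This example satisfies all assumptions of BN, and the coverage of their interval for $\beta_1$ tends to zero. It contradicts their Lemma 1 and Theorem 1. Their proof fails between (67) and (68), where the unconditional law of a Gaussian coordinate is used after conditioning on a correlated one. The dependence of $X^+X$ on the column covariance is exploited for estimation by Shah et al. (2020).

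The balanced pseudoinverse has the required accuracy.

**Lemma 1.** *Suppose A2 and A3 hold and $\log p\le cn$. With probability at least $1-Cp^{-4}$,*
$$\|\bar MX-I\|_{\max}\le C\sqrt{\frac{\log p}{n}},\qquad \|A'\bar m_j\|\asymp n^{-1/2}\quad\text{for all }j.$$

By Hölder's inequality, Theorem 1 of BN therefore holds with $\bar M$ in place of $M^{\rm MPI}$. With our initial estimator, the restrictions on the row covariance disappear.

**Theorem 1.** *Suppose A1–A3 hold and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $(A,U)$. Define $\hat\beta^c$ by (2) with $M=\bar M$, and let $\varphi=\operatorname{tr}(\Psi^{-1})/n$. Then*
$$\sqrt n(\hat\beta^c-\beta)=Z+\Delta,\qquad Z\mid X\sim N(0,\sigma^2\Omega),\qquad \|\Delta\|_\infty=O_p\!\left(\sigma\sqrt\varphi\,\frac d{\sqrt n}\right),$$
*where $\Omega=n\bar M\bar M'$. For each $j$, both $\Omega_{jj}/\varphi$ and $\varphi/\Omega_{jj}$ are $O_p(1)$. If $\psi_n\operatorname{tr}(\Psi^{-1})\to\infty$, then $\hat\sigma/\sigma\to1$ in probability.*

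### 3.3 The regularized inverse

Theorem 1 does not benefit from large eigenvalues of $\Psi$. Regularization does, under either of two conditions on the working matrix.

**V1.** *$V$ is nonrandom and $\kappa^{-1}\Psi\preceq V\preceq\kappa\Psi$. Put $V_0=V$ and $\eta=0$.*

**V2.** *$V=XX'$. Put $V_0=\Psi$ and $\eta=\sqrt{n/p}$.*

Let $\mu_0$ be the solution in (5) for $V_0$, and define
$$\tau=\frac1k\|V_0^{1/2}(V_0+\mu_0I)^{-1}\varepsilon\|,\qquad \delta=\frac d{\sqrt n}+\sqrt{\frac dk}+\eta\sqrt k . \tag{11}$$
The quantity $\tau$ is the order of the standard error, and $\delta$ measures the bias relative to it.

**Theorem 2.** *Suppose A2, A3 and either V1 or V2 hold, with $k\le n/2$ and $\delta\le c$. For every $j$ and $1\le t\le2\sqrt{\log p}$, with probability at least $1-Ce^{-t^2}$,*
$$|\tilde\beta_j-\beta_j-m_j'\varepsilon|\le C\tau\left(\frac d{\sqrt n}+t\sqrt{\frac dk}+\eta\sqrt k\right). \tag{12}$$

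*(a) If $\varepsilon\sim N(0,\sigma^2I)$ is independent of $(A,U)$, then $M\varepsilon\mid X\sim N(0,\sigma^2MM')$, and*
$$\mathcal K\!\left(\frac{\tilde\beta_j-\beta_j}{\hat\sigma\|m_j\|}\right)\le C\delta^{1/3},\qquad \|m_j\|=O_p\big(T(2k)^{-1/2}\big).$$

*(b) For arbitrary errors, $\widehat{\rm se}_j\asymp\tau$ with probability at least $1-Cp^{-4}$, and*
$$\mathcal K\!\left(\frac{\tilde\beta_j-\beta_j}{\widehat{\rm se}_j}\right)\le C\big(\delta^{1/3}+\sqrt{n/p}\big).$$

The bounds are uniform over $\beta$, $j$, $\Sigma_2$ and $A$, and in (b) over the law of the errors. Taking $t=2\sqrt{\log p}$ gives (12) for all coefficients simultaneously.

Under A1, we have $\delta\to0$ if $k/d\to\infty$ and, in case V2, $nk/p\to0$. The choice $k=\sqrt n$ requires no knowledge of the sparsity. It works for all $p>n$ under V1, and for $p/n^{3/2}\to\infty$ under V2.

The setting of BN is V1 with $V=I$. Taking $k=n/2$ then gives $M=\bar M$, and (12) yields their claimed expansion in the maximum norm under A1.

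### 3.4 Optimality

Call the spectrum *regular* with constant $R$ if
$$T(k)\le R\,T(2k)\qquad\text{for all }0<k\le n/4. \tag{13}$$
This includes polynomial decay of any order.

**Theorem 3.** *Let $X=\Sigma_1^{1/2}W$, where $W$ has independent standard normal entries, and let $\varepsilon\sim N(0,\sigma^2I)$ be independent of $W$. Suppose $\Sigma_1$ and $\sigma$ are known, and compute $T$ from $\Sigma_1$. Define $\theta$ in either of two ways.*

*(a) For any positive definite $\Sigma_1$ and $8\le s_0\le n$, let $\theta=c\sigma T(s_0/2)^{-1/2}$, with $c$ an absolute constant.*

*(b) If (13) holds, $d\le n/4$, $2\le s_0\le p^\gamma$ for a fixed $\gamma<1/2$, and $p$ is sufficiently large, let $\theta=c\sigma T(d)^{-1/2}$, with $c$ depending on $R$ and $\gamma$.*

*Then every estimator $\check\beta_1$ satisfies*
$$\sup_{\|\beta\|_0\le s_0}P_\beta\big(|\check\beta_1-\beta_1|\ge\theta/2\big)\ge3/8 .$$
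*Every interval with coverage at least $0.9$ on this set has, for some $\beta$ in it, length at least $\theta$ with probability at least $1/2$.*

To compare the bounds, take $k=Kd$ in Theorem 2. Assume A1, and under V2 assume also $nd/p\to0$. For a sufficiently large constant $K=K(\alpha,\kappa,C_0)$, the interval $\tilde\beta_j\pm z_{\alpha/4}\hat\sigma\|m_j\|$ eventually has coverage at least $1-\alpha$. Its length is $O_p(\sigma T(2Kd)^{-1/2})$.

For Gaussian designs with $p/n$ bounded away from one, the optimal length therefore lies between the orders $\sigma T(s_0/2)^{-1/2}$ and $\sigma T(2Kd)^{-1/2}$, whatever the spectrum. Under the conditions of Theorem 3(b), its exact order is
$$\frac{\sigma}{\sqrt{T(s_0\log p)}} . \tag{14}$$

## 4 Examples

Suppose $\psi_i\asymp(n/i)^a$ for $i\le3n/4$, with $a\ge0$ fixed. Then (13) holds, and under A1 the rate (14) is as follows.

| Decay | Example | Optimal length divided by $\sigma$ |
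|---|---|---|
| $a=0$ | setting of BN | $n^{-1/2}$ |
| $0<a<1$ | stationary long memory | $n^{-1/2}$ |
| $a=1$ | multivariate $t_2$ rows | $(n\log n)^{-1/2}$ |
| $a>1$ | multivariate $t_{2/a}$ rows | $n^{-a/2}(s_0\log p)^{(a-1)/2}$ |
| $a=2$ | random walks | $\sqrt{s_0\log p}/n$ |

For $t$-distributed rows we condition on the row scales, and the constants are bounded in probability.

For integrated regressors, $\Sigma_1=L\Gamma L'$, where $L$ forms partial sums and $\Gamma$ is the covariance of the increments. The eigenvalues of $LL'$ are
$$\left[4\sin^2\frac{(2i-1)\pi}{4n+2}\right]^{-1}\asymp\frac{n^2}{i^2}.$$
If $\Gamma$ is unknown but well-conditioned, V1 holds with $V=LL'$. The rate $\sqrt{s_0\log p}/n$ is thus attained already at $p=2n$. Relative to the classical rate $1/n$, the factor $\sqrt{s_0\log p}$ is unavoidable.

Theorem 2(b) also covers errors that themselves form a random walk independent of the regressors. The $t$-ratio based on (10) is then still asymptotically standard normal when $\delta\to0$ and $p/n\to\infty$.

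## 5 Conclusion

Balancing the pseudoinverse gives valid inference for correlated elliptical regressors with any row covariance. Regularizing it gives intervals of length $\sigma/\sqrt{T(s_0\log p)}$, which is optimal for regular spectra.

The results have three limits. If the row covariance is entirely unknown and $p$ is of order $ns_0\log p$ or smaller, we prove only Theorem 1, whose rate can be suboptimal. The optimal choice of $k$ uses a bound on the sparsity. Finally, like BN we assume a separable design and strictly exogenous errors. This excludes the predetermined regressors of mixed persistence that Gao et al. (2024) allow.

## A Preliminary lemmas

We say that an event holds *typically* if its probability is at least $1-Cp^{-4}$. In this appendix A2 and A3 hold and $\log p\le cn$. The columns of $G$ are denoted by $g_l$.

### A.1 Concentration bounds

**Lemma 2.** *Let $O$ be a uniform orthogonal $q\times q$ matrix. Fix unit vectors $u,v$, a matrix $N$, and $t\ge1$. With probability at least $1-Ce^{-t^2}$,*
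$$\sqrt q\,|v'Ou|\le Ct,\qquad |q(Ou)'N(Ov)-u'v\operatorname{tr}N|\le C(t\|N\|_F+t^2\|N\|). \tag{15}$$
*If $N\ne0$ is positive semidefinite, then for $x>0$,*
$$P\{q(Ou)'N(Ou)\le x\operatorname{tr}N\}\le C\sqrt x. \tag{16}$$

*Proof.* Represent $\xi=Ou$ as $g/\|g\|$ with $g\sim N(0,I_q)$. Then $q\xi'N\xi=E[g'Ng\mid\xi]$. Let $N_0$ be the symmetric part of $N$ minus $(\operatorname{tr}N/q)I$. By Jensen's inequality,
$$E\exp(aq\xi'N_0\xi)\le E\exp(ag'N_0g)\le\exp(2a^2\|N_0\|_F^2),\qquad |a|\le\frac1{4\|N_0\|}.$$
Chernoff's bound gives the second inequality in (15) for $u=v$. Taking $N=vv'$ gives the first.

For general $v$, write $v=(u'v)u+v_\perp$. Given $\xi$, the vector $Ov_\perp$ is uniform on a sphere in $\xi^\perp$. Hence
$$q|\xi'NOv_\perp|\le Ct\sqrt q\,\|N'\xi\|\le Ct(\|N\|_F+t\|N\|),$$
where the last step applies the quadratic case to $NN'$.

For (16), Jensen's inequality gives $E\exp(-aq\xi'N\xi)\le(1+2a\operatorname{tr}N)^{-1/2}$. Apply Markov's inequality with $a=1/(x\operatorname{tr}N)$. ∎

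### A.2 Properties of the design

**Lemma 3.** *(i) Always $\kappa^{-1}I\preceq GG'/p\preceq\kappa I$. Typically $\|GG'/\operatorname{tr}\Sigma_2-I\|\le C\sqrt{n/p}$.*

*(ii) For a fixed vector $f$, typically $\|G'f\|_\infty\le C\sqrt{\log p}\,\|f\|$.*

*(iii) Let $F$ be fixed, with $\|F\|\le C$ and $\|F\|_F^2\asymp k$, where $k/\log p$ is sufficiently large. Typically, for all $v$,*
$$c\sqrt k\|v\|-C\sqrt{\log p}\,\|v\|_1\le\|FGv\|\le C\sqrt k\|v\|+C\sqrt{\log p}\,\|v\|_1. \tag{17}$$

*Proof.* The unit sphere in $\mathbb R^\ell$ has a $1/4$-net with at most $9^\ell$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.

(i) We have $GG'/p=U'\Sigma_2U$. Apply (15) with $q=p$, $N=\Sigma_2$ and $t^2=Cn$ on a net in $\mathbb R^n$.

(ii) Apply the first part of (15) to each column.

(iii) If $v'\Sigma_2v=1$, then $Gv/\sqrt p$ is distributed as the first $n$ coordinates of a uniform unit vector in $\mathbb R^p$. By (15), $\|FGv\|^2$ is within $\|F\|_F^2/4$ of $\|F\|_F^2$, except with probability $Ce^{-ck}$. Take nets on all supports of size $\ell=\lfloor c'k/\log p\rfloor$, with $c'$ small. A union bound over at most $(9p)^\ell$ points gives $\|FGv\|\asymp\sqrt k\|v\|$ for all $\ell$-sparse $v$.

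Split a general $v$ into blocks $v_0,v_1,\dots$ of $\ell$ entries, in decreasing order of magnitude. Then $\sum_{i\ge1}\|v_i\|\le\|v\|_1/\sqrt\ell$, and the triangle inequality gives (17). ∎

With $F=I$ we obtain in particular $\max_l\|g_l\|\le C\sqrt n$ typically.

Call a vector $\zeta(G)$ *equivariant* if $\zeta(OG)=O\zeta(G)$ for every orthogonal $O$. Since $OG$ has the law of $G$, Lemma 2 applies to equivariant vectors: insert an independent uniform $O$ and condition on $G$. The next lemma separates such a vector from the design.

**Lemma 4.** *Let $\zeta=\zeta(G)$ be an equivariant unit vector, and let $\zeta^\circ$ be a uniform unit vector independent of $G$. Put*
$$\omega=\frac{\zeta-\zeta^\circ}{\|\zeta-\zeta^\circ\|},\qquad G^\circ=(I-2\omega\omega')G .$$
*Then $(G^\circ,\zeta)$ has the law of $(G,\zeta^\circ)$. In particular, $\zeta$ is independent of $G^\circ$.*

*Proof.* Represent $(G,\zeta^\circ)=(O\tilde G,Ou)$, where $\tilde G$ is a copy of $G$, $O$ and $u$ are uniform, and the three are independent. Let $H$ be the reflection that exchanges $\zeta(\tilde G)$ and $u$. Then $I-2\omega\omega'=OHO'$, so
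$$G^\circ=(OH)\tilde G,\qquad \zeta=O\zeta(\tilde G)=(OH)u .$$
The matrix $OH$ is uniform and independent of $(\tilde G,u)$. ∎

### A.3 The weighted lasso

The next lemma is deterministic. Parts (i) and (iii) follow standard arguments, as in Bickel et al. (2009).

**Lemma 5.** *Let $Q$ be positive definite and $k,\nu>0$. Suppose that, with constants depending only on $\kappa$, (17) holds for $F=Q^{1/2}A$ and*
$$\|Q^{1/2}A\|\le C,\qquad \|A'Q\varepsilon\|\asymp\nu,\qquad 2\|X'Q\varepsilon\|_\infty\le\lambda_0:=C_1\nu\sqrt{\log p}, \tag{18}$$
*where $C_1\ge1$. Fix $L\ge1$. If $d/k$ is sufficiently small, the following hold.*

*(i) Let $\lambda\ge\lambda_0$. Let $h$ be $\beta$ minus a solution of (7), computed either freely or with coordinate $j$ fixed at $\beta_j$. Then*
$$\|Xh\|_Q\le C\lambda\sqrt{s_0/k},\qquad\|h\|\le C\lambda\sqrt{s_0}/k,\qquad\|h\|_1\le C\lambda s_0/k .$$

*(ii) $\lambda_0\le\hat\lambda\le C\lambda_0$, for any geometric grid of ratio two.*

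*(iii) For any penalty $\lambda\ge\lambda_0$ and any $b,b'$ within $L\nu\sqrt d/k$ of $\beta_j$,*
$$\|\hat\gamma_j(b)\|_0\le CL^2s_0,\qquad\|\hat\gamma_j(b)-\hat\gamma_j(b')\|\le C|b-b'| .$$

*Proof.* (i) Comparing the criterion with its value at $\beta$ gives
$$\|Xh\|_Q^2+\lambda\|h\|_1\le4\lambda\sqrt{s_0}\|h\|.$$
Thus $\|h\|_1\le4\sqrt{s_0}\|h\|$, and (17) gives $\|Xh\|_Q\ge c\sqrt k\|h\|$. The three bounds follow.

(ii) Lemma 3(i) gives $\|X'w\|/\sqrt p\asymp\|A'w\|$ for all $w$. By (i) and (18), for $\lambda\ge\lambda_0$ the right side of (8) lies between
$$C_0(c\lambda_0-C\lambda\sqrt{d/k})\quad\text{and}\quad CC_0(\lambda_0+\lambda\sqrt{d/k}),$$
where $c,C$ depend only on $\kappa$. Choose $C_0$ large and then $d/k$ small. Inequality (8) then holds on $[\lambda_0,2\lambda_0]$, which contains a grid point, and fails above $2CC_0\lambda_0$.

(iii) In the $Q$-norm, the lasso residual is the projection of the response on the convex set $\{r:\|X_{-j}'Qr\|_\infty\le\lambda\}$. The residual and the fit are therefore both 1-Lipschitz in the response. Since $\|x_j\|_Q\le C\sqrt k$, the residual $r(b)$ satisfies
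$$\|r(b)-\varepsilon\|_Q\le CL\lambda\sqrt{s_0/k}.$$
Let $J$ be any subset of the support of $\hat\gamma_j(b)$ with $|J|\le k/\log p$. The optimality conditions and (17) give
$$\tfrac12\lambda\sqrt{|J|}\le\|X_J'Q(r(b)-\varepsilon)\|\le CL\lambda\sqrt{s_0}.$$
So $|J|\le CL^2s_0<\lfloor k/\log p\rfloor$, and the whole support obeys this bound. Finally, the difference $v$ of the two solutions is sparse, so $c\sqrt k\|v\|\le\|X_{-j}v\|_Q\le\|x_j\|_Q|b-b'|$. ∎

## B Proofs

### B.1 Proof of Proposition 1

Since $p=n^2$, we have $\|XX'/p-I\|=o_p(1)$. Hence
$$(M^{\rm MPI}X)_{12}=\frac{x_1'x_2}{x_1'x_1}+o_p(1)=\frac12+o_p(1),\qquad n\|m_1\|^2=1+o_p(1).$$

Put $a=\sigma\sqrt{(\log p)/n}$ and consider $b=(1-h)e_2$, where
$$h=\frac{4a-x_2'\varepsilon/n}{\|x_2\|^2/n}=(4+o_p(1))a .$$
Then $x_2'(y-Xb)/n=4a$, which is the optimality condition for coordinate 2. For the others,
$$\max_{l\ne2}\frac{|x_l'(y-Xb)|}n\le\max_l\frac{|x_l'\varepsilon|}n+|h|\max_{l\ne2}\frac{|x_l'x_2|}n\le(\sqrt2+2+o_p(1))a .$$
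This is below $4a$, so $b$ is the unique solution with probability tending to one. Now $\Delta_1=\sqrt n(M^{\rm MPI}X)_{12}h$ gives the claim. ∎

### B.2 Proof of Lemma 1

The vector $w_j=A'\bar m_j$ is the unique minimizer of
$$\|G'w\|^2/p+\|G_{-j}'w\|_\infty^2/\log p\qquad\text{subject to }g_j'w=1 .$$
It is therefore an equivariant function of $G$ alone.

Let $u=G\Sigma_2^{-1}e_j$. Apply (15) with $q=p$ and $N$ a projection of rank $n$. Typically, for all $j$ and $l$,
$$|g_l'u-n1\{l=j\}|\le C\sqrt{n\log p},\qquad\|u\|^2\le Cn .$$
At the feasible point $u/(g_j'u)$ the criterion is at most $C/n$. With Lemma 3(i), this gives $\|w_j\|\le C/\sqrt n$ and $\|G_{-j}'w_j\|_\infty\le C\sqrt{(\log p)/n}$. The lower bound follows from $1=g_j'w_j\le C\sqrt n\|w_j\|$. ∎

### B.3 Proof of Theorem 1

Condition on $(A,\varepsilon)$. We apply Lemma 5 with $k=n$ and $\nu=\|A^{-1}\varepsilon\|$. Here $A'QA=(GG'/p)^{-1}\asymp I$, so Lemma 3 gives (17) and the first two parts of (18).

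For the third part, $x_l'Q\varepsilon=u_l'A^{-1}\varepsilon$ with $u_l=(GG'/p)^{-1}g_l$. These vectors are equivariant and typically have norm at most $C\sqrt n$. Thus (15) gives $\|X'Q\varepsilon\|_\infty\le C\nu\sqrt{\log p}$.

By (3) and Lemmas 1 and 5, typically
$$\|\Delta\|_\infty\le C\sqrt{\log p}\cdot\frac{\nu s_0\sqrt{\log p}}n=\frac{C\nu d}{n}.$$
Since $E[\nu^2\mid A]=\sigma^2n\varphi$, the bound on $\Delta$ follows. The conditional law of $Z$ is immediate.

With the uniform unit vector $\zeta=w_j/\|w_j\|$, Lemma 1 gives $\Omega_{jj}\asymp\zeta'(A'A)^{-1}\zeta$. This form has mean $\varphi$, so Markov's inequality and (16) give both bounds on $\Omega_{jj}$.

Finally, $\operatorname{tr}Q\asymp n\varphi$, and Lemma 5 gives $\|\hat r-\varepsilon\|_Q^2/\operatorname{tr}Q=O_p(\sigma^2d/n)$. Given $X$, the ratio $\|\varepsilon\|_Q^2/\operatorname{tr}Q$ has mean $\sigma^2$ and variance at most $2\sigma^4\|Q\|/\operatorname{tr}Q$. Since $Q\asymp\Psi^{-1}$, the last claim follows. ∎

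### B.4 Proof of Theorem 2

Fix $j$ and condition on $(A,\varepsilon)$. Each bound below holds typically, except that a bound containing $t$ holds with probability at least $1-Ce^{-t^2}$. Note that $p^{-4}\le e^{-t^2}$. A vector $v$ is called *admissible* if $v_j=0$ and $\|v\|_0\le Cs_0$.

**Normalization** Replace $V$ by $V/\mu$ and $V_0$ by $V_0/\mu_0$, and multiply $A$ and $\varepsilon$ by $\mu_0^{-1/2}$. This only rescales the grid of penalties by a fixed number. We may thus assume
$$Q=(I+V)^{-1},\qquad Q_0=(I+V_0)^{-1},\qquad\operatorname{tr}(V_0Q_0)=k,\qquad V_0=ASA'.$$
Here $S$ is fixed and $S\asymp I$, with $S=I$ under V2. Put
$$F=Q_0^{1/2}A,\qquad\nu=k\tau=\|V_0^{1/2}Q_0\varepsilon\|,\qquad f=SA'Q_0\varepsilon .$$
Then $\|F\|\le C$, $\|F\|_F^2\asymp k$ and $\|f\|\asymp\nu$. We write $\langle u,w\rangle_0=u'Q_0w$, with norm $\|\cdot\|_0$.

**The estimated weight matrix** We have $V=A(S+D)A'$ with $\|D\|\le C\eta$. Under V1, $D=0$. Under V2, Lemma 3(i) places $XX'/\operatorname{tr}\Sigma_2$ between $(1\pm C\eta)\Psi$. The corresponding solutions $\mu$ in (5) then have a ratio between $1\pm C\eta$, which proves the claim.

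Consequently $Q\asymp Q_0$ and
$$Q=Q_0-Q_0ADA'Q. \tag{19}$$
Multiplying by $A'$ shows $\|A'(Q-Q_0)w\|\le C\eta\|A'Q_0w\|$. Hence, for all $u$ and $w$,
$$|u'(Q-Q_0)w|\le C\eta\|u\|_0\|A'Q_0w\|. \tag{20}$$

By Lemma 3, the hypotheses of Lemma 5 hold for $Q_0$. They also hold for $Q$, because (20) gives $\|X'(Q-Q_0)\varepsilon\|_\infty\le C\eta\sqrt k\,\nu\le C\nu$. We use a common $\lambda_0$ for both.

By Lemma 5(ii), $\hat\lambda$ is one of boundedly many fixed grid points in $[\lambda_0,C\lambda_0]$. By a union bound, it suffices to treat one fixed $\lambda$ in this range.

**The direction of the correction** Let $\zeta=w_j/\|w_j\|$ under V1, and $\zeta=GG'w_j/\|GG'w_j\|$ under V2. In both cases $\zeta$ is equivariant and lies within $C\eta$ of $w_j/\|w_j\|$. Since $B=QV$,
$$m_j=\frac{Qz}{z'Qx_j},\qquad z=\sqrt n\,AS\zeta .$$
Put $\rho=\sqrt{d/n}+\eta$. Lemma 1 and (17) with $F=I$ give, for all admissible $v$,
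$$\zeta'g_j\asymp\sqrt n,\qquad|\zeta'Gv|\le C\sqrt{\log p}\,\|v\|_1+C\eta\|Gv\|\le C\sqrt n\rho\|v\|. \tag{21}$$

The matrix $N=SF'F$ has trace $k$, operator norm at most $C$ and Frobenius norm at most $C\sqrt k$. Applying (15) to the equivariant pairs $(\zeta,g_l)$ gives
$$\max_l\left|z'Q_0x_l-\frac k{\sqrt n}\zeta'g_l\right|\le C\sqrt{k\log p}.$$
In the same way, $\|z\|_0\le C\sqrt k$. With (20) and (21) we obtain, for all admissible $v$,
$$z'Qx_j\asymp k,\qquad|m_j'Xv|\le C\big(\sqrt{d/k}+\eta\big)\|v\|. \tag{22}$$
By (20) and (15), the noise term satisfies
$$z'Q\varepsilon=\sqrt n\,\zeta'f+O(\eta\sqrt k\,\nu),\qquad\sqrt n\,|\zeta'f|\le Ct\nu. \tag{23}$$

**The reflected design** Take $\zeta^\circ$, $\omega$ and $G^\circ$ from Lemma 4. Let $X^\circ=AG^\circ$ and
$$E=X-X^\circ=2A\omega\omega'G .$$
We compare two lassos, both with coordinate $j$ fixed at $\beta_j$. The first uses $(X,y)$ and weight $Q$. It has error $h$ and residual $r=Xh+\varepsilon$. The second uses $(X^\circ,X^\circ\beta+\varepsilon)$ and weight $Q_0$. It has error $h^\circ$ and residual $r^\circ=X^\circ h^\circ+\varepsilon$.

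Since $G^\circ$ has the law of $G$, Lemma 5 applies to both. Thus $h$ and $h^\circ$ are admissible, and
$$\|h^\circ\|\le\frac{C\nu\sqrt d}k,\qquad\|Xh\|_0+\|X^\circ h^\circ\|_0\le C\nu\sqrt{\frac dk},\qquad\|A'Q_0r\|+\|A'Q_0r^\circ\|\le C\nu. \tag{24}$$
Lemma 2 gives
$$\|\zeta-\zeta^\circ\|\ge1,\qquad\|F\zeta\|+\|F\zeta^\circ\|\le C\sqrt{k/n},\qquad\|G'\zeta^\circ\|_\infty\le C\sqrt{\log p}.$$
Together with (21), these imply for all admissible $v$ that
$$|\omega'Gv|\le C\sqrt n\rho\|v\|,\qquad\|Ev\|_0\le C\sqrt k\rho\|v\|. \tag{25}$$
The vector $\zeta$ is independent of $r^\circ$, and $\zeta^\circ$ is independent of $r$. By (15) and (24),
$$\begin{aligned}|\langle A\omega,r^\circ\rangle_0|&\le|\langle A\zeta,r^\circ\rangle_0|+|\langle A\zeta^\circ,r\rangle_0|+\|F\zeta^\circ\|\,\|r-r^\circ\|_0\\&\le Cn^{-1/2}\big(\nu\sqrt{\log p}+\sqrt k\,\|r-r^\circ\|_0\big).\end{aligned} \tag{26}$$

**Stability of the residual** Let $v=h^\circ-h$. It is admissible, so $\|v\|\le C\|Xv\|_0/\sqrt k$. The optimality conditions and the monotonicity of the subdifferential of $\|\cdot\|_1$ give
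$$r'QXv-\langle r^\circ,X^\circ v\rangle_0\ge0 .$$
By (20) and (24), replacing $Q$ by $Q_0$ costs at most $C\eta\nu\|Xv\|_0$. Substituting $X^\circ=X-E$ and $r-r^\circ=Eh^\circ-Xv$ yields
$$\|Xv\|_0^2\le\langle Eh^\circ,Xv\rangle_0+\langle r^\circ,Ev\rangle_0+C\eta\nu\|Xv\|_0 .$$
By (24) and (25), $\|Eh^\circ\|_0\le C\rho\nu\sqrt{d/k}$. By (25), (26) and $\log p\le d$,
$$|\langle r^\circ,Ev\rangle_0|=2|\langle A\omega,r^\circ\rangle_0|\,|\omega'Gv|\le C\rho\big(\nu\sqrt{d/k}+\|r-r^\circ\|_0\big)\|Xv\|_0 .$$
It follows that
$$\|r-r^\circ\|_0\le\|Xv\|_0+\|Eh^\circ\|_0\le C\rho\nu\sqrt{d/k}+C\eta\nu+C\rho\|r-r^\circ\|_0 .$$
Since $\rho$ is small, the last term can be absorbed. Using $d\le k$,
$$\sqrt k\,\|r-r^\circ\|_0\le C\nu\left(\frac d{\sqrt n}+\eta\sqrt k\right). \tag{27}$$

**Size of the bias** Write
$$z'Q(r-\varepsilon)=z'(Q-Q_0)Xh+\langle z,r-r^\circ\rangle_0+\langle z,X^\circ h^\circ\rangle_0 .$$
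By (20), the first term is at most $C\eta\sqrt k\,\nu$ in absolute value. The second is bounded by (27), as $\|z\|_0\le C\sqrt k$. The third equals $\sqrt n\,\zeta'SA'Q_0X^\circ h^\circ$. Because $\zeta$ is independent of $G^\circ$, (15) and (24) bound it by $Ct\nu\sqrt{d/k}$. Dividing by $z'Qx_j\asymp k$ gives
$$|\Phi_j(\beta_j)-\beta_j-m_j'\varepsilon|=|m_j'(r-\varepsilon)|\le C\tau\left(\frac d{\sqrt n}+t\sqrt{\frac dk}+\eta\sqrt k\right). \tag{28}$$

**Convergence of the iteration** By (23) and (28), $|\Phi_j(\beta_j)-\beta_j|\le Ct\tau\le C\tau\sqrt d$. Lemma 5(i) gives $|\hat\beta_j^{\rm init}-\beta_j|\le C\tau\sqrt d$. Fix a constant $L\ge1$ such that both quantities are at most $L\tau\sqrt d/2$.

On the interval $|b-\beta_j|\le L\tau\sqrt d$, Lemma 5(iii) and (22) show that $\Phi_j$ has Lipschitz constant $q\le C(\sqrt{d/k}+\eta)$. For $\delta$ small, $q\le1/2$. Hence $\Phi_j$ maps the interval into itself, and the iteration converges to its fixed point $\tilde\beta_j$. Moreover,
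$$|\tilde\beta_j-\Phi_j(\beta_j)|\le q|\tilde\beta_j-\beta_j|\le2q|\Phi_j(\beta_j)-\beta_j|\le Ct\tau\big(\sqrt{d/k}+\eta\big).$$
Since $t\le2\sqrt k$, this and (28) prove (12).

**Part (a)** Now let $\varepsilon$ be Gaussian, with $\sigma$ measured in the normalized units. Put $e=\|Q_0AS\|_F\le C\sqrt k$, so that $E[\nu^2\mid A]\asymp\sigma^2e^2$. By (19) and (22),
$$\|m_j\|\asymp\|Qz\|/k,\qquad\|Qz-Q_0z\|\le C\eta\sqrt k\,e,\qquad E\big[\|Q_0z\|^2\mid A\big]=e^2. \tag{29}$$
Take $t^2=\log(1/\delta)$, which is allowed because $n^{-1/2}\le\delta\le c$. By (16), (29) and Gaussian concentration, outside an event of probability $C\sqrt\delta$,
$$\|m_j\|\ge c\sqrt\delta\,e/k,\qquad\nu\le Ct\sigma e,\qquad\big|\|\varepsilon\|_Q-\sigma\sqrt{n-k}\big|\le Ct\sigma .$$
The remainder in (12) is then at most $Ct^2\sqrt\delta\,\sigma\|m_j\|$. Also $\|\hat r-\varepsilon\|_Q\le Ct\sigma\sqrt d$ and $\operatorname{tr}Q=n-k$, so $|\hat\sigma/\sigma-1|\le Ct\delta$. Since $m_j'\varepsilon/(\sigma\|m_j\|)$ is exactly standard normal, the Kolmogorov distance is at most $Ct^2\sqrt\delta\le C\delta^{1/3}$.

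By (29), $\sigma^2\|m_j\|^2=O_p(E[\tau^2\mid A])$, and neither side is affected by the normalization. In the original units,
$$E[\tau^2\mid A]=\frac{\sigma^2}{k^2}\operatorname{tr}\{V_0(V_0+\mu_0I)^{-2}\}\le\frac{\sigma^2}{k\mu_0}.$$
Let $v_1\ge\dots\ge v_n$ be the eigenvalues of $V_0$. Since $\sum_iv_i/(v_i+\mu_0)=k$, fewer than $2k$ of them exceed $\mu_0$. Therefore
$$k\mu_0=\sum_i\frac{v_i\mu_0}{v_i+\mu_0}\ge\frac12\sum_{i>2k}v_i\ge cT(2k).$$

**Part (b)** Return to the normalized units, with $\varepsilon$ fixed. The vector $V\bar m_j=A(S+D)w_j$ equals $z$ times the scalar $(1+O(\eta))\|w_j\|/\sqrt n$. The denominator of (10) is thus $(1+O(\eta))\|w_j\|\,z'Qx_j$.

The numerator is $\|G'w_j\|\,\|G^+A^{-1}B\hat r\|$. By (19) and Lemma 5,
$$\|A^{-1}B\hat r-f\|=\|(S+D)A'Q\hat r-f\|\le C\delta\nu .$$
The two statements of Lemma 3(i) now give $\widehat{\rm se}_j\asymp\tau$ and
$$\widehat{\rm se}_j=\big\{1+O(\delta+\sqrt{n/p})\big\}\frac{\|f\|}{z'Qx_j}.$$
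By (12) and (23), again with $t^2=\log(1/\delta)$,
$$\frac{z'Qx_j}{\|f\|}(\tilde\beta_j-\beta_j)=\sqrt n\,\frac{\zeta'f}{\|f\|}+O(t\delta).$$
The vector $f$ is fixed and $\zeta$ is uniform. The leading term therefore has the law of $\sqrt n\,\xi_1/\|\xi\|$ with $\xi\sim N(0,I_n)$, whose Kolmogorov distance from $N(0,1)$ is $O(n^{-1/2})$. This proves (b). ∎

### B.5 Proof of Theorem 3

We construct two priors on $s_0$-sparse vectors, with $\beta_1=0$ and $\beta_1=\theta$, whose data distributions are within $1/4$ in total variation. Any test between them has error probabilities summing to at least $3/4$, which gives the bound for estimators. Under the first prior, an interval with coverage $0.9$ contains both $0$ and $\theta$ with probability at least $1-0.1-0.1-0.25>1/2$. This gives the bound for intervals.

In this proof $\psi_i$ denotes the eigenvalues of $\Sigma_1$.

**Part (a)** Let $J=\{2,\dots,s_0\}$. Under both priors take $\beta_J\sim N(0,a^2I)$, with the remaining nuisance coefficients zero. Given $X$, the two laws of $y$ are Gaussian with common covariance $H_a=\sigma^2I+a^2X_JX_J'$, and their means differ by $\theta x_1$. The total variation distance is at most $\frac\theta2E\|H_a^{-1/2}x_1\|$.

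Let $\Pi$ project on the columns of $X_J$. As $a\to\infty$, the bound converges to
$$\frac\theta{2\sigma}E\|(I-\Pi)x_1\|\le\frac\theta{2\sigma}E\|(I-\Pi)\Sigma_1^{1/2}\|_F .$$
We use Theorem 10.5 of Halko et al. (2011). It states that if $\Pi$ projects on the range of $\Sigma_1^{1/2}$ times an $n\times(\ell+q)$ standard Gaussian matrix, with $\ell,q\ge2$ and $\ell+q\le n$, then
$$E\|(I-\Pi)\Sigma_1^{1/2}\|_F\le\left(1+\frac\ell{q-1}\right)^{1/2}T(\ell)^{1/2}.$$
With $\ell=\lfloor s_0/2\rfloor$ and $q=s_0-1-\ell$, the right side is at most $\sqrt{3T(s_0/2)}$. Take $c$ small and $a$ large.

**Part (b)** We adapt the sparse mixture argument of Ingster et al. (2010) and Cai and Guo (2017) to rows of unequal precision. After rotating the observations,
$$y_i=\sqrt{\psi_i}\,W_i'\beta+\varepsilon_i,$$
with independent $W_i\sim N(0,I_p)$. For a constant $c_1\in(0,1]$, put
$$k_0=c_1d,\qquad a^2=\frac{\sigma^2k_0}{T(k_0)},\qquad\Lambda=\sum_i\log\left(1+\frac{a^2\psi_i}{\sigma^2}\right).$$
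The terms with $i>k_0$ contribute at most $k_0$ to $\Lambda$. For $i\le k_0$, monotonicity and (13) give
$$\psi_i\le\frac{2T(i/2)}i\le\frac{2R}i\left(\frac{2k_0}i\right)^{\log_2R}T(k_0).$$
These terms contribute at most $C_R\sum_{i\le k_0}\{1+\log(k_0/i)\}\le2C_Rk_0$. With $s=s_0-1$, we can therefore choose $c_1$ so that
$$\Lambda/s\le(1/2-\gamma)\log p. \tag{30}$$

Choose $s$ disjoint blocks of size $\ell=\lfloor(p-1)/s\rfloor$ in $\{2,\dots,p\}$. Let $v$ have the entry $s^{-1/2}$ at one uniformly chosen position in each block, and zeros elsewhere. For $b\in\{0,\theta\}$, let $P_b$ be the data distribution under the prior $\beta=be_1+av$. Let $P_b^*$ have the same design, but
$$y_i=\sqrt{\psi_i}\,W_{i1}b+u_i,\qquad u_i\sim N(0,\sigma^2+a^2\psi_i),$$
with the $u_i$ independent of each other and of the design.

Put $\pi_i=a^2\psi_i/(\sigma^2+a^2\psi_i)$, and let $\bar u_i$ be $u_i$ divided by its standard deviation. Given $v$, Mehler's formula expresses the likelihood ratio of row $i$ with respect to $P_b^*$ as
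$$\sum_{m\ge0}\pi_i^{m/2}H_m(\bar u_i)H_m(W_i'v),$$
where the $H_m$ are the orthonormal Hermite polynomials. For an independent copy $\tilde v$ of $v$, it follows that
$$1+\chi^2(P_b,P_b^*)=E\prod_i(1-\pi_iv'\tilde v)^{-1}\le E\exp(\Lambda v'\tilde v).$$
The inequality uses the convexity of $x\mapsto-\log(1-\pi_ix)$ on $[0,1]$. The variable $sv'\tilde v$ is binomial with parameters $s$ and $1/\ell$. By (30),
$$1+\chi^2(P_b,P_b^*)\le\exp\big(se^{\Lambda/s}/\ell\big)\le\exp\big(Cp^{\gamma-1/2}\big)\to1 .$$

It remains to compare the two reference laws:
$$\mathrm{KL}(P_\theta^*,P_0^*)=\frac{\theta^2}2\sum_i\frac{\psi_i}{\sigma^2+a^2\psi_i}\le\frac{\theta^2}2\left(\frac{k_0}{a^2}+\frac{T(k_0)}{\sigma^2}\right)=\frac{\theta^2T(k_0)}{\sigma^2}.$$
By (13), $T(k_0)\le C_{R,\gamma}T(d)$. For small $c$ and large $p$, Pinsker's inequality and the triangle inequality place $P_0$ and $P_\theta$ within $1/4$ in total variation. ∎
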